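# Passivity and the Price of Robustness in Evolutionary Game Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which steady-state behavior a learning rule can have if it must avoid cycles in all population games that are contractive up to a deficit smaller than $\eta\ge0$. We consider deterministic, time-invariant rules in continuous time, with a bounded internal state of any finite dimension, used by arbitrarily many populations with $n$ strategies each. We prove that, up to null sets, a map from payoffs to population states is the steady-state response of such a cycle-free rule if and only if it is $\eta$-cocoercive. Every such map is also the response of a memoryless $\delta$-passive model with index $\eta$. For $\eta>0$, the least worst-case long-run Nash gap among rules that have a steady-state response is exactly $\eta(n-1)/(4n)$, and a $\delta$-passive model attains it. Rules without such a response cannot do better than $\eta/\pi^2$.

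## I. Introduction

Evolutionary game theory studies large populations of players who revise their strategies in response to payoffs. A revision rule is useful if the populations settle down in a wide range of games, and if the states at which they settle are close to Nash equilibria. This paper examines how far these two requirements can be met together.

Hofbauer and Sandholm [2] showed that several classical dynamics meet both requirements in *contractive* (stable) games, and Fox and Shamma [3] traced this fact to a form of passivity. Park, Shamma, and Martins [1] characterized this property, called $\delta$-passivity, for evolutionary dynamic models (EDMs). They showed that a positive passivity index $\eta$ extends stability to games that violate contractivity by less than $\eta$. They also proved that, with three or more strategies, no payoff monotonic EDM has a positive index. The approach was developed further in [4], [5].

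The incompatibility in [1] concerns one stability certificate for one class of memoryless models. It leaves open how much accuracy must be given up, and whether a rule with memory, or one that is not passive, could avoid the loss.

Other negative results do not answer these questions. Hart and Mas-Colell [6] and Hofbauer and Sandholm [7] exhibited nonconvergence for broad classes of memoryless dynamics. Milionis et al. [8] found topological obstructions in particular games, and Toonsi and Shamma [9] studied local stabilization by higher-order rules. Mabrok and Shamma [10] and Abdelraouf, Gupta, and Shamma [11] proved that passivity of a linearization is necessary for local stability of certain higher-order dynamics. To our knowledge, none of this work identifies the attainable steady states or the best attainable accuracy.

**Our goals are (i)** to characterize the equilibria of $\delta$-passive EDMs; **(ii)** to decide whether general learning rules can do better; and **(iii)** to compute the accuracy that is lost in exchange for a given amount of robustness.

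### A. Summary of the Main Contributions

1. We construct a $\delta$-passive EDM with index $\eta$ whose equilibrium set is any prescribed maximal $\eta$-cocoercive set. Conversely, the minimizers of a storage function form such a set, provided the equilibrium state is unique for a dense set of payoffs.

2. We prove that $\delta$-passive EDMs are universal. Suppose that a rule with bounded finite-dimensional memory has a *choice function*, that is, a unique long-run response to almost every constant payoff. If the rule has no cycle in affine games of deficit less than $\eta$, for any number of populations, then a $\delta$-passive EDM with index $\eta$ has the same choice function.

3. Among rules with a choice function, the least worst-case Nash gap over multi-population games of deficit at most $\eta>0$ is exactly $\eta(n-1)/(4n)$. Without a choice function, we prove the lower bound $\eta/\pi^2$. If the deficit is measured in the $\ell_1$ norm, logit dynamics are optimal among rules with a choice function up to a factor $2+o(1)$ as $n\to\infty$.

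### B. Paper Organization

Section II introduces games and learning rules. Section III studies the equilibria of $\delta$-passive EDMs, Section IV establishes universality, and Section V computes the price of robustness. Section VI concludes. The main proofs are in the Appendix.

### C. Notation

- $\mathbb X$ – the probability simplex in $\mathbb R^n$, where $n\ge2$.
- $e_i$, $\mathbf 1$, $I$ – the $i$-th unit vector, the all-ones vector, and the identity matrix.
- $[a]_+$ – the number $\max\{a,0\}$.
- $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_\infty$ – the Euclidean, $\ell_1$, and maximum norms.
- $\mathrm i$, $v^*$ – the imaginary unit and the conjugate transpose of $v$.

## II. Background on Evolutionary Game Theory

Consider $N\ge1$ populations with states $\mathbf x=(x^1,\dots,x^N)\in\mathbb X^N$. A *game* is a Lipschitz map $\mathcal F=(\mathcal F^1,\dots,\mathcal F^N)$, where $\mathcal F^k(\mathbf x)\in\mathbb R^n$ is the payoff vector of population $k$.

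**Definition II.1.** The *deficit* of $\mathcal F$ is the least $\epsilon\in\mathbb R$ such that, for all $\mathbf x,\mathbf y\in\mathbb X^N$,
$$\sum_k\big(\mathcal F^k(\mathbf x)-\mathcal F^k(\mathbf y)\big)^T(x^k-y^k)\le\epsilon\sum_k\|x^k-y^k\|^2. \tag{1}$$

Contractive games are those with deficit at most zero. We measure accuracy by the *Nash gap*
$$\operatorname{gap}(p,x)=\max_i p_i-p^Tx .$$
A state $\mathbf x$ is a Nash equilibrium exactly when $\operatorname{gap}(\mathcal F^k(\mathbf x),x^k)=0$ for every $k$.

### A. Learning Rules

A *learning rule* is a system
$$\dot z=G(p,z),\qquad x=h(z), \tag{2}$$
where $z$ lies in a closed set $\mathcal Z\subset\mathbb R^m$, and the maps $G$ and $h:\mathcal Z\to\mathbb X$ are locally Lipschitz. The dimension $m$ is arbitrary. The following assumption is in force throughout.

**Assumption II.2 (Bounded state).** For bounded measurable payoffs, solutions of (2) exist and remain in $\mathcal Z$ for all $t\ge0$. For every $r>0$, there is a nonempty compact convex set $\mathcal Z_r\subset\mathcal Z$ that is forward invariant whenever $\|p(t)\|\le r$ for all $t$. $\square$

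When all populations use the rule in a game $\mathcal F$, the closed loop is
$$\dot z^k=G(\mathcal F^k(\mathbf x),z^k),\qquad x^k=h(z^k),\qquad k=1,\dots,N. \tag{3}$$
A *cycle* is a periodic solution of (3) along which $\mathbf x$ is not constant.

**Definition II.3.** A rule has the *choice function* $C:\mathbb R^n\to\mathbb X$ if, for almost every $p$, every solution of (2) with constant payoff $p$ satisfies $x(t)\to C(p)$.

A choice function is measurable, since it is an almost everywhere limit of continuous functions.

**Example II.4.**

1. An *EDM* is a rule $\dot x=\mathcal V(p,x)$ with $z=x$ and $\mathcal Z=\mathbb X$. The Brown–von Neumann–Nash (BNN) and Smith dynamics have the best response as their choice function [2]. The replicator dynamics have no choice function.
2. The logit dynamics with noise $\nu>0$ are $\dot x=L_\nu(p)-x$, where $L_\nu(p)_i=e^{p_i/\nu}/\sum_je^{p_j/\nu}$. Their choice function is $L_\nu$.
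3. Anticipatory rules $\dot q=\lambda(p-q)$, $\dot x=\mathcal V(p+\kappa(p-q),x)$ with $\lambda>0$ satisfy Assumption II.2. So do discounted-score rules $\dot q=p-q$, $x=L_\nu(q)$. A state that stores undiscounted cumulative payoffs does not. $\square$

### B. Passivity

We use the state-space form of $\delta$-passivity from [1, Theorem III.3].

**Definition II.5.** An EDM is *$\delta$-passive with index $\eta\ge0$* if there is a $\mathcal C^1$ *storage function* $\mathcal S:\mathbb R^n\times\mathbb X\to[0,\infty)$ such that
$$\nabla_p\mathcal S=\mathcal V,\qquad \nabla_x^T\mathcal S\,\mathcal V\le-\eta\|\mathcal V\|^2. \tag{4}$$

For $\eta>0$, this is called strict output $\delta$-passivity in [1]. We write $\mathbb S=\{(p,x):\mathcal V(p,x)=0\}$ for the equilibrium set and $\mathbb G$ for the set of global minimizers of $\mathcal S$. The first relation in (4) gives $\mathbb G\subset\mathbb S$.

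## III. Equilibria of $\delta$-Passive Evolutionary Dynamic Models

### A. Definition of Cocoercivity

**Definition III.1.** Fix $\eta\ge0$. Two pairs $(p,x)$ and $(q,y)$ in $\mathbb R^n\times\mathbb X$ are *compatible* if
$$(p-q)^T(x-y)\ge\eta\|x-y\|^2. \tag{5}$$
A set is *$\eta$-cocoercive* if any two of its elements are compatible. It is *maximal* if no strictly larger subset of $\mathbb R^n\times\mathbb X$ is $\eta$-cocoercive. A map is $\eta$-cocoercive if its graph is.

For $\eta=0$, this is monotonicity in the sense of Minty [12]. For $\eta>0$, an $\eta$-cocoercive map is Lipschitz with constant $1/\eta$.

### B. Construction of $\delta$-Passive Models

Let $\{(q_j,y_j)\}$ be a finite or countable $\eta$-cocoercive set. Choose weights $c_j>0$ with $\sum_jc_j(1+\|q_j\|^2)<\infty$. The amount by which $(p,x)$ violates compatibility with the $j$-th pair is
$$g_j(p,x)=(p-q_j)^T(y_j-x)+\eta\|y_j-x\|^2 .$$
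We let the population move toward each $y_j$ at a rate proportional to this violation:
$$\dot x=\sum_jc_j[g_j(p,x)]_+\,(y_j-x). \tag{6}$$

**Proposition III.2.** *The EDM (6) is $\delta$-passive with index $\eta$ and storage function $\mathcal S=\frac12\sum_jc_j[g_j]_+^2$. Both $\mathbb S$ and $\mathbb G$ equal the set of pairs that are compatible with every $(q_j,y_j)$. In every game of deficit at most $\eta$, every closed-loop solution approaches the set*
$$\{\mathbf x:(\mathcal F^k(\mathbf x),x^k)\in\mathbb S\text{ for all }k\}.$$

The proof is given in Appendix A. It uses the averaging inequality behind the Debrunner–Flor extension theorem [13]. For $\eta=0$, the quantity $p^Tx+\sup_jg_j$ is the Fitzpatrick function [14] of the chosen set. The BNN dynamics are the case $\eta=0$, $(q_j,y_j)=(0,e_j)$, $c_j=1$.

### C. Characterization of Equilibria

For equilibrium-independent passivity, monotonicity of the steady-state relation is well known [15], [16]. The supply rate $\dot p^T\dot x$ of $\delta$-passivity vanishes at every equilibrium, so it gives no direct comparison between two equilibria. The next theorem supplies one.

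**Theorem III.3.** *For an EDM that is $\delta$-passive with index $\eta\ge0$, the following hold.*

1. *For every $(p,x)$ and every $q\in\mathbb R^n$, there is $y\in\mathbb X$ such that $(q,y)$ is compatible with $(p,x)$ and $\mathcal S(q,y)\le\mathcal S(p,x)$. In particular, $\mathbb G$ contains a pair $(q,y)$ for every $q$.*
2. *If the equilibrium state is unique for a dense set of payoffs, then $\mathbb G$ is maximal $\eta$-cocoercive.*

*Conversely, every maximal $\eta$-cocoercive set equals both $\mathbb G$ and $\mathbb S$ for some EDM that is $\delta$-passive with index $\eta$ and has the uniqueness property in 2).*

The example $\mathcal V\equiv0$ shows that 2) needs a uniqueness hypothesis. The following consequence of 1) needs none.

**Corollary III.4.** *An EDM that is $\delta$-passive with index $\eta>0$ has an equilibrium whose Nash gap is at least $\eta(n-1)/(4n)$.*

The proofs are given in Appendix B. The corollary makes [1, Proposition IV.2] quantitative, and it requires neither positive correlation nor $n\ge3$.

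## IV. Universality of $\delta$-Passive Evolutionary Dynamic Models

We now allow memory and make no assumption of passivity.

**Theorem IV.1.** *Let $\eta\ge0$ and $C:\mathbb R^n\to\mathbb X$. The following are equivalent.*

1. *$C$ is the choice function of a learning rule that has no cycle in any affine game of deficit less than $\eta$, for any number of populations.*
2. *$C$ is $\eta$-cocoercive outside a null set.*
3. *$C$ is the choice function of an EDM that is $\delta$-passive with index $\eta$.*

*The EDM in 3) can be taken of the form (6). It then approaches its equilibrium set in every game of deficit at most $\eta$.*

The proof is given in Appendix C. For the main implication, from 1) to 2), we drive the rule with a slow sinusoidal payoff. If $C$ is not cocoercive, the first harmonic of the response violates the analogue of (5) for some such payoff. We then couple many phase-shifted copies of the population through an affine game that reproduces their payoffs exactly.

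This is a rigorous form of harmonic balance. Related constructions of periodic or lifted counterexamples for Lur'e systems appear in [17], [18], where the dynamics are linear and the feedback is nonlinear. Here the dynamics are nonlinear and need not be differentiable.

**Corollary IV.2.** *Suppose that the Nash gap of a learning rule tends to zero along every solution with constant payoff. Then, for every $\eta>0$, the rule has a cycle in some multi-population affine game of deficit less than $\eta$.*

Indeed, the choice function of such a rule is the best response, which does not agree almost everywhere with a Lipschitz map. Thus the incompatibility found in [1] reflects actual cycles, and bounded finite-dimensional memory does not remove them.

**Example IV.3.** Perturbed best responses are gradients of convex functions [19], but Theorem IV.1 does not require a gradient. Let $n=3$, let $A$ be the skew-symmetric rock–paper–scissors matrix, and let $C(p)$ solve $x=L_1(p+Ax)$. A solution exists by Brouwer's theorem. Solutions $x,y$ for payoffs $p,q$ satisfy
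$$(p-q)^T(x-y)=(\ln x-\ln y)^T(x-y)\ge\|x-y\|^2 .$$
Hence $C$ is well defined and $1$-cocoercive. It is not a gradient, because the derivative of its inverse on the tangent space of $\mathbb X$ is not symmetric. $\square$

## V. The Price of Robustness

### A. The Optimal Nash Gap

For a learning rule and $\eta>0$, define
$$\Gamma_\eta=\sup\ \limsup_{t\to\infty}\ \operatorname{gap}\big(\mathcal F^k(\mathbf x(t)),x^k(t)\big). \tag{7}$$
The supremum is over all $N$, all games of deficit at most $\eta$, all solutions of (3), and all populations $k$. This definition does not require convergence. A rule may oscillate, provided it stays accurate.

**Theorem V.1.** *Let $\eta>0$.*

1. *Every learning rule satisfies $\Gamma_\eta\ge\eta/\pi^2$.*
2. *Every learning rule with a choice function $C$ satisfies*
$$\Gamma_\eta\ge\frac{n-1}{4n}\,\eta. \tag{8}$$
*Moreover, $\Gamma_\eta=\infty$ unless $C$ is $\eta$-cocoercive outside a null set.*
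3. *Equality holds in (8) for the EDM*
$$\dot x=\sum_{j=1}^n\big[(p-\eta x)^T(e_j-x)\big]_+(e_j-x), \tag{9}$$
*which is $\delta$-passive with index $\eta$. Its choice function is the Euclidean projection of $p/\eta$ onto $\mathbb X$.*

The proof is given in Appendix D.

The model (9) is the perturbed BNN model of [1, Section IV-B] with perturbation $\frac\eta2\|x\|^2$. That perturbation falls outside the class considered there, because its gradient stays bounded at the boundary of $\mathbb X$.

The theorem would be false for a single population. For $N=1$ and $n=2$, the Smith dynamics are one-dimensional and converge to a Nash equilibrium in every game.

### B. Logit Dynamics

**Example V.2.** Suppose that the logit dynamics with noise $\nu$ have $\Gamma_\eta<\infty$. When $p_1=p_2$, the vector $e_1-e_2$ is an eigenvector of $DL_\nu(p)$ with eigenvalue $L_\nu(p)_1/\nu$. This eigenvalue has supremum $1/(2\nu)$, so Theorem V.1 forces $\nu\ge\eta/2$. At $p=\nu\ln(n-1)e_1$, the limiting gap is $\frac\nu2\ln(n-1)$. Hence $\Gamma_\eta\ge\frac\eta4\ln(n-1)$, whereas (9) stays below $\eta/4$ for every $n$. $\square$

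The comparison changes with the norm. Define $\Gamma^{(1)}_\eta$ as in (7), but with $\|\cdot\|_1$ in place of $\|\cdot\|$ in (1). Let $m_n$ be the expected maximum of $n$ independent standard normal variables, so that $m_n^2\sim2\ln n$.

**Proposition V.3.** *Let $\eta>0$. Every learning rule with a choice function satisfies $\Gamma^{(1)}_\eta\ge\eta\,m_n^2/4$. The logit dynamics with any noise $\nu>\eta$ satisfy $\Gamma^{(1)}_\eta\le\nu\ln n$.*

The proof is given in Appendix D. Trade-offs between the smoothness and accuracy of a static choice map, including a lower bound of order $\ln n$, were obtained by Epasto et al. [20]. There, smoothness is a design requirement. Here it is forced on the rule by its closed-loop behavior.

## VI. Conclusions

Among rules with bounded finite-dimensional memory and a choice function, freedom from cycles in multi-population games permits exactly the steady-state behavior of $\delta$-passive EDMs. Tolerating a deficit $\eta>0$ then costs a Nash gap of exactly $\eta(n-1)/(4n)$.

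Two questions remain open. For rules without a choice function, our bounds determine the optimal gap only within a factor $\pi^2/4$. Also, the number of populations in our construction depends on the rule, and we do not know the optimal gap for a general fixed $N$.

## Appendix

### A. Proof of Proposition III.2

The condition on the weights makes $\mathcal S$ continuously differentiable and the right-hand side $\mathcal V$ of (6) locally Lipschitz. Since $\mathcal V$ is a nonnegative combination of the vectors $y_j-x$, the simplex is forward invariant.

Put
$$a_j=y_j-x,\qquad b_j=q_j-p-\eta a_j,\qquad w_j=c_j[g_j]_+ .$$
Then $g_j=-a_j^Tb_j$, $\nabla_pg_j=a_j$, and $\nabla_xg_j=b_j-\eta a_j$. Hence
$$\nabla_p\mathcal S=\sum_jw_ja_j=\mathcal V,\qquad\nabla_x\mathcal S=\sum_jw_jb_j-\eta\mathcal V .$$
Compatibility of the $j$-th and $l$-th pairs says that $(a_j-a_l)^T(b_j-b_l)\ge0$. Equivalently,
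$$a_j^Tb_l+a_l^Tb_j\le-g_j-g_l .$$
Multiplying by $w_jw_l/2$ and summing over $j$ and $l$ gives
$$\nabla_x^T\mathcal S\,\mathcal V\le-\eta\|\mathcal V\|^2-\mathcal D,\qquad\mathcal D=2\mathcal S\sum_jw_j. \tag{10}$$
This proves (4).

The continuous function $\mathcal D\ge0$ vanishes exactly when all $g_j\le0$, and in that case $\mathcal V=0$. Conversely, $\mathcal V=0$ forces $\mathcal D=0$ by (10). Thus
$$\mathbb S=\{\mathcal D=0\}=\{\mathcal S=0\}=\{g_j\le0\text{ for all }j\}.$$

Consider a closed-loop solution in a game of deficit at most $\eta$, and put $p^k=\mathcal F^k(\mathbf x)$. Difference quotients in (1) give $\sum_k(\dot p^k)^T\dot x^k\le\eta\sum_k\|\dot x^k\|^2$ almost everywhere. By (10),
$$\frac{d}{dt}\sum_k\mathcal S(p^k,x^k)\le-\sum_k\mathcal D(p^k,x^k).$$
The right-hand side is therefore integrable. It is also uniformly continuous in $t$, so it tends to zero. This proves the convergence statement. In particular $\mathbb S$ is nonempty, so $\min\mathcal S=0$ and $\mathbb G=\mathbb S$. $\blacksquare$

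### B. Proofs of Theorem III.3 and Corollary III.4

**Lemma B.1.**

1. *Let $C:D\to\mathbb X$, with $D$ dense in $\mathbb R^n$. The set of pairs compatible with every point of the graph of $C$ is $\eta$-cocoercive.*
2. *A closed $\eta$-cocoercive set contains at most one pair $(p,x)$ for almost every $p$.*

*Proof.* For 1), take two such pairs $(p,x)$ and $(p',x')$. Choose $q_l\in D$ with $q_l\to(p+p')/2$ and $C(q_l)\to y$ for some $y\in\mathbb X$. In the limit,
$$\tfrac12(p'-p)^T(y-x)\ge\eta\|y-x\|^2,\qquad\tfrac12(p'-p)^T(x'-y)\ge\eta\|x'-y\|^2 .$$
Add these inequalities and use $2\|y-x\|^2+2\|x'-y\|^2\ge\|x'-x\|^2$.

For 2), inequality (5) makes $x_i$ nondecreasing as $p$ moves along any line in the direction $e_i$. Hence $x_i$ is multivalued at no more than countably many points of that line. The set of payoffs at which $x_i$ is multivalued is a countable union of closed sets, so it is null by Fubini's theorem. $\blacksquare$

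*1) Proof of Theorem III.3.* First suppose that $\eta>0$. Put $d=q-p$ and fix $\varepsilon>0$. For $s\in[0,1]$, solve
$$y'=\alpha\mathcal V,\qquad\alpha=\frac{[d^T\mathcal V]_+}{\eta\|\mathcal V\|^2+\varepsilon},\qquad y(0)=x,$$
where $\mathcal V$ is evaluated at $(p+sd,y(s))$. The field is a nonnegative multiple of $\mathcal V$, so the solution stays in $\mathbb X$.

The definition of $\alpha$ gives $d^Ty'\ge\eta\|y'\|^2$. By Jensen's inequality, $(q,y(1))$ is compatible with $(p,x)$. Moreover, (4) gives
$$\frac d{ds}\mathcal S(p+sd,y(s))\le d^T\mathcal V-\eta\alpha\|\mathcal V\|^2\le\frac{\varepsilon\|d\|\,\|\mathcal V\|}{\eta\|\mathcal V\|^2+\varepsilon}\le\frac{\|d\|}2\sqrt{\frac\varepsilon\eta}.$$
Any limit point of $y(1)$ as $\varepsilon\to0$ has the properties required in 1).

Now let $\eta\ge0$ and $\kappa>0$. As in [1, Proposition IV.4], the chain rule shows that $\mathcal V(p-\kappa x,x)$ has index $\eta+\kappa$, with storage function $\mathcal S(p-\kappa x,x)$. Apply the case just proved to this EDM, starting at $(p+\kappa x,x)$. We obtain $y$ with
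$$\mathcal S(q-\kappa y,y)\le\mathcal S(p,x),\qquad(q-p-\kappa x)^T(y-x)\ge(\eta+\kappa)\|y-x\|^2. \tag{11}$$
Letting $\kappa\to0$ settles the case $\eta=0$. It follows that $\min_y\mathcal S(q,y)=\inf\mathcal S$ for every $q$, which completes 1).

For 2), let $C(q)$ be the unique equilibrium state for $q$ in the dense set. By 1) and the inclusion $\mathbb G\subset\mathbb S$, each point of $\mathbb G$ is compatible with every $(q,C(q))$. Lemma B.1 shows that $\mathbb G$ is $\eta$-cocoercive.

To prove maximality, let $(\bar p,\bar x)$ be compatible with all of $\mathbb G$. Apply (11) with $(p,x)\in\mathbb G$, $\kappa=1$, and $q=\bar p+\bar x$. This gives a point $(\bar p+\bar x-y,y)\in\mathbb G$. Compatibility with it yields $-\|\bar x-y\|^2\ge0$. Hence $y=\bar x$ and $(\bar p,\bar x)\in\mathbb G$.

For the converse, apply Proposition III.2 to a countable dense subset of the given maximal set. By continuity and maximality, $\mathbb S=\mathbb G$ is that set. An equilibrium state exists for every payoff by 1), and it is unique for almost every payoff by Lemma B.1. $\blacksquare$

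*2) Proof of Corollary III.4.* Take $(0,x)\in\mathbb G$ and an index $i$ with $x_i\le1/n$. Put $q=\frac\eta2e_i$. Theorem III.3 gives $(q,y)\in\mathbb G$ compatible with $(0,x)$. The entries of $v=y-x$ sum to zero, so
$$\frac{v_i}2\ge\|v\|^2\ge\frac n{n-1}v_i^2 .$$
Thus $v_i\le(n-1)/(2n)$, and
$$\operatorname{gap}(q,y)=\frac\eta2(1-x_i-v_i)\ge\frac{n-1}{4n}\,\eta. \tag{12}$$
$\blacksquare$

### C. Proof of Theorem IV.1

Fix a learning rule. Given $p_0,d\in\mathbb R^n$ and $T>0$, put $p(\theta)=p_0+d\cos\theta$ and $r=\|p_0\|+\|d\|+1$. A *periodic response* is a $2\pi$-periodic solution in $\mathcal Z_r$ of
$$z'(\theta)=T\,G(p(\theta),z(\theta)).$$
Periodic responses exist by Brouwer's theorem, and they form a compact set in the uniform norm by the Arzelà–Ascoli theorem. The *harmonic* of a response, with $x=h(z)$, is
$$X=\frac1\pi\int_0^{2\pi}x(\theta)e^{-\mathrm i\theta}\,d\theta\in\mathbb C^n .$$

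Let $Q$ be a real symmetric positive semidefinite matrix. We call $(p_0,d,T)$ *$Q$-active* if the harmonic of every periodic response satisfies
$$\operatorname{Re}(d^TX)<X^*QX. \tag{13}$$

**Lemma C.1.** *Suppose that a $Q$-active triple exists. Write $v^k=x^k-y^k$.*

1. *For all large $N$, the rule has a cycle in an affine $N$-population game for which the left side of (1) is at most $\sum_k\big((v^k)^TQv^k-\|v^k\|^2/N\big)$.*
2. *For all $B,\varepsilon>0$, there is a game for which the left side of (1) is at most $\sum_k\big((v^k)^TQv^k+\varepsilon\|v^k\|^2\big)$, and a solution along which the gap of one population has upper limit at least $B/2$.*

*Proof. Step 1: a matrix that sends the harmonic to the input.* Let $O\subset\mathbb C^n$ be the open set defined by (13). It does not contain $0$. For $X\in O$, put
$$\beta=\frac{\operatorname{Re}X^*(d-QX)}{\|X\|^2}<0,\qquad u=d-QX-\beta X,$$
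$$K(X)=Q+\beta I+\frac{uX^*-Xu^*}{\|X\|^2}+\frac{(u^*X)\,XX^*}{\|X\|^4}.$$
The number $u^*X$ is imaginary, so the last two terms are skew-Hermitian. Therefore
$$K(X)X=d,\qquad\operatorname{Re}\big(\xi^*K(X)\xi\big)\le\xi^*Q\xi\quad\text{for all }\xi\in\mathbb C^n. \tag{14}$$
The harmonics of the periodic responses form a compact subset of $O$. Choose a compact neighborhood $O'\subset O$ of that subset. Let $\tilde K$ be a bounded continuous matrix function on $\mathbb C^n$ that equals $K$ on $O'$.

*Step 2: a fixed point.* For $N\ge3$, put $\zeta=e^{2\pi\mathrm i/N}$ and
$$\Xi(\mathbf v)=\frac2N\sum_{k=1}^N\zeta^{-k}v^k .$$
Let $W$ be the closed unit ball of the space of continuous $2\pi$-periodic functions with values in $\mathbb R^n$. Given $(z_0,w)\in\mathcal Z_r\times W$, solve
$$z'=T\,G(p(\theta)+w(\theta),z),\qquad z(0)=z_0,$$
on $[0,2\pi]$. The solution stays in $\mathcal Z_r$. Let $\tilde x$ be the periodic extension of
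$$h(z(\theta))-\frac\theta{2\pi}\big(h(z(2\pi))-h(z_0)\big).$$
This function is bounded and Lipschitz, with constants independent of $z_0$, $w$, and $N$. Let $X$ be its harmonic, and define
$$\xi(\theta)=\frac2N\sum_{k=1}^N\zeta^{-k}\tilde x(\theta+2\pi k/N).$$
Since $e^{-\mathrm i\theta}\xi(\theta)$ is a Riemann sum for $X$, we have, uniformly in $z_0$, $w$, and $\theta$,
$$\xi(\theta)=Xe^{\mathrm i\theta}+O(1/N). \tag{15}$$
Set
$$w^+(\theta)=\operatorname{Re}\big[\tilde K(X)\big(\xi(\theta)-Xe^{\mathrm i\theta}\big)\big]-\tilde x(\theta)/N .$$
The functions $w^+$ are of size $O(1/N)$ and have a common Lipschitz constant. For large $N$, the map $(z_0,w)\mapsto(z(2\pi),w^+)$ is thus a continuous self-map of $\mathcal Z_r\times W$ with relatively compact image. Schauder's theorem gives a fixed point. At that point $z$ is periodic and $\tilde x=x=h(z)$.

As $N\to\infty$, these periodic solutions are equicontinuous and $w\to0$. All their limit points are therefore periodic responses. Hence $X\in O'$ for large $N$. By (14), the payoff that drives $z$ is then
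$$p(\theta)+w(\theta)=p_0+\operatorname{Re}\big[K(X)\xi(\theta)\big]-x(\theta)/N. \tag{16}$$

*Step 3: the affine game.* Fix the matrix $K=K(X)$ and define
$$\mathcal F^k(\mathbf x)=p_0+\operatorname{Re}\big[\zeta^kK\,\Xi(\mathbf x)\big]-x^k/N,\qquad z^k(t)=z(t/T+2\pi k/N).$$
We have $\Xi(\mathbf x(t))=\xi(t/T)$ and $\xi(\theta+2\pi k/N)=\zeta^k\xi(\theta)$. By (16), the functions $z^k$ solve (3). They form a cycle because $X\ne0$.

For real $\mathbf v$, the discrete Fourier modes $1$ and $-1$ are distinct and conjugate. Parseval's identity, applied to $v^k$ and to $Q^{1/2}v^k$, gives
$$\frac N2\|\Xi(\mathbf v)\|^2\le\sum_k\|v^k\|^2,\qquad\frac N2\,\Xi(\mathbf v)^*Q\,\Xi(\mathbf v)\le\sum_k(v^k)^TQv^k. \tag{17}$$
By (14) and (17),
$$\sum_k(v^k)^T\operatorname{Re}\big[\zeta^kK\,\Xi(\mathbf v)\big]=\frac N2\operatorname{Re}\big[\Xi(\mathbf v)^*K\,\Xi(\mathbf v)\big]\le\sum_k(v^k)^TQv^k .$$
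This proves 1).

*Step 4: a large gap.* Let $\operatorname{sat}$ denote truncation to $[-B,B]$, and let $A>B+1$. Add one population that does not affect the others and has payoff
$$\mathcal F^{N+1}=\operatorname{sat}\big(A\,\ell(\mathbf x)\big)(e_1-e_2),\qquad\ell(\mathbf x)=\frac{\operatorname{Re}X^*\Xi(\mathbf x)}{\|X\|^2}.$$
Here $\mathbf x$ still denotes the first $N$ states. The norm $\|X\|$ is bounded below on $O'$. By (17), the new population adds at most $O(A/\sqrt N)\sum_{k\le N+1}\|v^k\|^2$ to the left side of (1).

For any fixed $A$, we can choose $N$ so large that this coefficient is at most $\varepsilon$. By (15), we can also ensure that $|\ell(\mathbf x(t))-\cos(t/T)|\le1/A$. In each period, the new payoff then passes from $B(e_1-e_2)$ to $-B(e_1-e_2)$ within time $2T\arcsin((B+1)/A)$.

Start the new population in $\mathcal Z_{2B}$. Its population state is Lipschitz in time, with a constant independent of $A$ and $N$. For large $A$, the quantity $x^{N+1}_1-x^{N+1}_2$ therefore changes by at most $1$ during each passage. The gaps at the two ends of a passage then sum to at least $B$. This proves 2). $\blacksquare$

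The next lemma uses the invariant-measure approach to slowly varying systems of Artstein and Vigodner [21].

**Lemma C.2.** *Fix $p_0$ and $d$. Let $\varphi(\theta,x)$ be continuous and $2\pi$-periodic in $\theta$, and let $b$ be integrable. Suppose that, for almost every $\theta$, every solution with constant payoff $p(\theta)$ satisfies $\limsup_{t\to\infty}\varphi(\theta,x(t))\le b(\theta)$. Then any periodic responses $z_l$ with $T_l\to\infty$ satisfy*
$$\limsup_{l\to\infty}\int_0^{2\pi}\varphi\big(\theta,h(z_l(\theta))\big)\,d\theta\le\int_0^{2\pi}b(\theta)\,d\theta .$$

*Proof.* Pass to a subsequence along which the integrals converge to their upper limit $J$. Passing to a further subsequence, assume that the images of Lebesgue measure under $\theta\mapsto(\theta,z_l(\theta))$ converge weakly to a measure $\mu$ on $[0,2\pi]\times\mathcal Z_r$. The first marginal of $\mu$ is Lebesgue measure.

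Let $\Phi_s(\theta,z)$ be the state reached from $z$ after time $s$ under the constant payoff $p(\theta)$. For fixed $s\ge0$, Gronwall's inequality gives
$$z_l(\theta+s/T_l)-\Phi_s(\theta,z_l(\theta))\to0$$
uniformly in $\theta$. Periodicity and uniform continuity of $\varphi$ then yield
$$\int\varphi\big(\theta,h(\Phi_s(\theta,z))\big)\,d\mu=\lim_l\int_0^{2\pi}\varphi\big(\theta-s/T_l,h(z_l(\theta))\big)\,d\theta=J .$$
Let $s\to\infty$ and apply the reverse Fatou lemma. $\blacksquare$

**Lemma C.3.** *Suppose that the rule has a choice function $C$ and no $Q$-active triple. Then all Lebesgue points $p,q$ of $C$ satisfy*
$$(p-q)^T\big(C(p)-C(q)\big)\ge\big(C(p)-C(q)\big)^TQ\big(C(p)-C(q)\big).$$

*Proof.* The set $E_d=\{v\in\mathbb R^n:d^Tv\ge v^TQv\}$ is closed and convex, and $E_{sd}=sE_d$ for $s>0$.

Fix $d$. By Fubini's theorem, for almost every $p_0$ the convergence in Definition II.3 holds at $p_0+d\cos\theta$ for almost every $\theta$. Fix such a $p_0$. For each $T$, choose a periodic response that violates (13). Lemma C.2, applied to $\pm x_i\cos\theta$ and $\pm x_i\sin\theta$, shows that their harmonics converge as $T\to\infty$ to the harmonic of $C(p(\theta))$. The latter is real because $p(\theta)$ is even. Thus
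$$\frac1\pi\int_0^{2\pi}C(p_0+d\cos\theta)\cos\theta\,d\theta\in E_d. \tag{18}$$

Let $C_\varepsilon$ be a standard mollification of $C$. By convexity, (18) holds for $C_\varepsilon$ for all $p_0$ and $d$. Replace $d$ by $sd$, divide by $s$, and let $s\to0$. This gives $DC_\varepsilon(p_0)d\in E_d$.

Integrating along the segment from $q$ to $p$, with $d=p-q$, gives $C_\varepsilon(p)-C_\varepsilon(q)\in E_{p-q}$. Finally, let $\varepsilon\to0$. $\blacksquare$

*Proof of Theorem IV.1.* Assume 1). By Lemma C.1, an $\eta I$-active triple would produce a cycle in an affine game of deficit at most $\eta-1/N$. Hence there is no such triple, and Lemma C.3 gives 2).

Assume 2), and let $D$ be a set of full measure on which $C$ is $\eta$-cocoercive. Form (6) from a countable dense subset of the graph of $C|_D$. By Proposition III.2 and continuity, $\mathbb S$ consists of the pairs compatible with this entire graph. It contains the graph and is closed. By Lemma B.1, it is $\eta$-cocoercive, and $C(p)$ is the only equilibrium state for almost every $p$. Applying Proposition III.2 to constant games shows that $C$ is the choice function. This proves 3) and the final assertion of the theorem.

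Assume 3), and consider a periodic solution in a game of deficit $\epsilon<\eta$. By (1) and (4),
$$\frac d{dt}\sum_k\mathcal S(\mathcal F^k(\mathbf x),x^k)\le-(\eta-\epsilon)\sum_k\|\dot x^k\|^2 .$$
Integration over one period shows that $\mathbf x$ is constant. This proves 1). $\blacksquare$

### D. Proofs of Theorem V.1 and Proposition V.3

*1) Proof of Theorem V.1.* For the lower bounds, we may suppose that $\Gamma_\eta<\infty$. By part 2) of Lemma C.1, there is no $\eta'I$-active triple for any $\eta'\in(0,\eta)$. Also, constant games have deficit zero, so the upper limit of the gap under any constant payoff is at most $\Gamma_\eta$.

For 1), take $p_0=0$ and $d=a(e_1-e_2)$ with $a>0$. For each $T$, some periodic response satisfies $\operatorname{Re}(d^TX)\ge\eta'\|X\|^2$. The Cauchy–Schwarz inequality then gives
$$\operatorname{Re}(d^TX)\le\|d\|^2/\eta'=2a^2/\eta' .$$
Since $\max_ip_i(\theta)=a|\cos\theta|$, the mean gap of this response is
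$$\frac{2a}\pi-\frac12\operatorname{Re}(d^TX)\ge\frac{2a}\pi-\frac{a^2}{\eta'} .$$
Apply Lemma C.2 with $\varphi(\theta,x)=\operatorname{gap}(p(\theta),x)$ and $b\equiv\Gamma_\eta$. Choosing $a=\eta'/\pi$ gives $\Gamma_\eta\ge\eta'/\pi^2$. Now let $\eta'\to\eta$.

For 2), Lemma C.3 with $\eta'\to\eta$ shows that $C$ is $\eta$-cocoercive on its Lebesgue points. After modification on a null set, it is Lipschitz and $\eta$-cocoercive everywhere. By continuity, $\operatorname{gap}(p,C(p))\le\Gamma_\eta$ for all $p$. The computation leading to (12), with $x=C(0)$ and $y=C(\frac\eta2e_i)$, gives (8).

For 3), observe that (9) is (6) with $(q_j,y_j)=(\eta e_j,e_j)$ and $c_j=1$. These pairs are mutually compatible. By Proposition III.2, its equilibria are the pairs for which $x$ is a best response to $p-\eta x$. This is the optimality condition for the projection of $p/\eta$ onto $\mathbb X$, which is therefore the choice function.

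At such a pair, there is a number $c$ with $p_i\le c+\eta x_i$ for all $i$, and with equality whenever $x_i>0$. Writing $s=1-\max_ix_i$, we obtain
$$\operatorname{gap}(p,x)\le\eta\big(\max_ix_i-\|x\|^2\big)\le\eta\Big(s-\frac n{n-1}s^2\Big)\le\frac{n-1}{4n}\,\eta .$$
The convergence statement of Proposition III.2 gives the same upper bound for $\Gamma_\eta$. $\blacksquare$

*2) Proof of Proposition V.3.* Suppose that $\Gamma^{(1)}_\eta<\infty$. For $u\in\{-1,1\}^n$ and $0<\eta'<\eta$, put $Q=\eta'uu^T$. Then
$$v^TQv+(\eta-\eta')\|v\|^2\le\eta\|v\|_1^2 ,$$
so Lemma C.1 excludes $Q$-active triples. Apply Lemma C.3, maximize over $u$, and let $\eta'\to\eta$. At Lebesgue points, this gives
$$(p-q)^T\big(C(p)-C(q)\big)\ge\eta\|C(p)-C(q)\|_1^2 .$$
After modification on a null set, $\|C(p)-C(q)\|_1\le\|p-q\|_\infty/\eta$ everywhere. Hence $u^TDC\,u\le1/\eta$ almost everywhere for each sign vector $u$. Averaging over $u$ gives $\operatorname{tr}DC\le1/\eta$.

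Let $g$ be a standard normal vector and let $\sigma>0$. Gaussian integration by parts yields
$$\Gamma^{(1)}_\eta\ge\mathbb E\operatorname{gap}(\sigma g,C(\sigma g))=\sigma m_n-\sigma^2\,\mathbb E\operatorname{tr}DC(\sigma g)\ge\sigma m_n-\sigma^2/\eta .$$
The choice $\sigma=\eta m_n/2$ proves the lower bound.

For the logit dynamics, $x(t)$ is interior for $t>0$. We use the nonnegative storage function of [1, Proposition III.8],
$$\mathcal S=\nu\ln\sum_ie^{p_i/\nu}-p^Tx+\nu\sum_ix_i\ln x_i .$$
With $y=L_\nu(p)$, Pinsker's inequality gives
$$\dot{\mathcal S}=\dot p^T\dot x-\nu(\ln y-\ln x)^T(y-x)\le\dot p^T\dot x-\nu\|\dot x\|_1^2 .$$
Sum over the populations of a game whose $\ell_1$ deficit is at most $\eta<\nu$. Each $\dot x^k$ is then square integrable. It is also Lipschitz, so it tends to zero. Thus $x^k-L_\nu(\mathcal F^k(\mathbf x))\to0$. The upper bound follows from $\operatorname{gap}(p,L_\nu(p))\le\nu\ln n$. $\blacksquare$

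## References

[1] S. Park, J. S. Shamma, and N. C. Martins, "Passivity and evolutionary game dynamics," arXiv:1803.07744, 2018.

[2] J. Hofbauer and W. H. Sandholm, "Stable games and their dynamics," *J. Economic Theory*, vol. 144, 2009.

[3] M. J. Fox and J. S. Shamma, "Population games, stable games, and passivity," *Games*, vol. 4, 2013.

[4] S. Park, N. C. Martins, and J. S. Shamma, "Payoff dynamics model and evolutionary dynamics model: Feedback and convergence to equilibria," arXiv:1903.02018, 2019.

[5] M. Arcak and N. C. Martins, "Dissipativity tools for convergence to Nash equilibria in population games," arXiv:2005.03797, 2020.

[6] S. Hart and A. Mas-Colell, "Uncoupled dynamics do not lead to Nash equilibrium," *American Economic Review*, vol. 93, 2003.

[7] J. Hofbauer and W. H. Sandholm, "Survival of dominated strategies under evolutionary dynamics," *Theoretical Economics*, vol. 6, 2011.

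[8] J. Milionis, C. Papadimitriou, G. Piliouras, and K. Spendlove, "An impossibility theorem in game dynamics," *Proc. National Academy of Sciences*, vol. 120, 2023.

[9] S. A. Toonsi and J. S. Shamma, "Higher-order uncoupled dynamics do not lead to Nash equilibrium – except when they do," in *NeurIPS*, 2023.

[10] M. A. Mabrok and J. S. Shamma, "Passivity analysis of higher order evolutionary dynamics and population games," arXiv:1609.04952, 2016.

[11] H. Abdelraouf, V. Gupta, and J. S. Shamma, "Stabilization limits of payoff-based higher-order replicator dynamics," arXiv:2608.15308, 2026.

[12] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Mathematical J.*, vol. 29, 1962.

[13] H. Debrunner and P. Flor, "Ein Erweiterungssatz für monotone Mengen," *Archiv der Mathematik*, vol. 15, 1964.

[14] S. Fitzpatrick, "Representing monotone operators by convex functions," *Proc. Centre for Mathematical Analysis, Australian National University*, vol. 20, 1988.

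[15] G. H. Hines, M. Arcak, and A. K. Packard, "Equilibrium-independent passivity: A new definition and numerical certification," *Automatica*, vol. 47, 2011.

[16] M. Bürger, D. Zelazo, and F. Allgöwer, "Duality and network theory in passivity-based cooperative control," arXiv:1301.3676, 2013.

[17] P. Seiler and J. Carrasco, "Construction of periodic counterexamples to the discrete-time Kalman conjecture," arXiv:2009.02468, 2020.

[18] A. Kharitenko and C. W. Scherer, "On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities," arXiv:2210.14992, 2022.

[19] J. Hofbauer and W. H. Sandholm, "On the global convergence of stochastic fictitious play," *Econometrica*, vol. 70, 2002.

[20] A. Epasto, M. Mahdian, V. Mirrokni, and M. Zampetakis, "Optimal approximation–smoothness tradeoffs for soft-max functions," in *NeurIPS*, 2020.

[21] Z. Artstein and A. Vigodner, "Singularly perturbed ordinary differential equations with dynamic limits," *Proc. Royal Society of Edinburgh A*, vol. 126, 1996.
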